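# Semi-global predefined performance by time-invariant control of strict-feedback systems with unknown control directions: an Euler characteristic criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Unknown control directions are usually handled by a drifting gain, a switching logic or an external probing signal. This paper asks when a time-invariant differential equation can instead return all plant and controller states to a fixed region. The plant is a strict-feedback (SF) system with $n$ subsystems (SSs), whose $m\times m$ gains lie in a known compact triangulable set $\mathcal G$ of invertible values. The controller evolves on $M\times\mathbb R^N$, where $M$ is a closed connected manifold, possibly a point. An integer $\nu(\mathcal G)$ is defined, and it is proved that such a controller can exist only if $\nu(\mathcal G)$ divides the Euler characteristic of $M$.

The condition is also sufficient for scalar SSs, for independent uncertainty sets, and for gains that depend only on the output and time. A smooth full-state controller then guarantees predefined tracking performance semi-globally, under locally Lipschitz gain variations and mismatched nonlinear uncertainties with known bounds. For scalar SSs, a Euclidean controller exists exactly when the sign of the product of the gains is known, and one additional angle handles all $2^n$ sign patterns. For matrix gains, knowing the signs of the determinants is not enough.

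## 1. Introduction

In an SF system, each SS is driven by the state of the next one through a gain. Funnel control and prescribed performance control keep the tracking error of such a system within chosen bounds with little model information (Bechlioulis & Rovithakis, 2014; Berger, Ilchmann, & Ryan, 2023). The hardest information to dispense with is the sign of each gain, called the control direction.

Morse (1983) conjectured that no smooth adaptive controller can do without it. Nussbaum (1983) disproved this, and Mårtensson (1985) treated multivariable linear plants. These controllers contain a monotone gain, which never forgets a transient and can drift under disturbances. Zhang and Yang (2019) and Berger, Ilchmann, and Ryan (2021) obtained predefined performance with unknown directions, with gain bounds that depend on the solution. Other designs switch (Lozano & Brogliato, 1992) or use a periodic signal (Scheinker & Krstić, 2013). The latter approach was recently applied to nonovershooting control of SF systems with known nonlinearities and one unknown gain (Lu, Lyu, Mo, Hong, & Yu, 2026). Smooth multivariable designs commonly assume further information, such as the signs of the leading principal minors (Costa, Hsu, Imai, & Kokotović, 2003).

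Shahna, Humaloja, and Mattila (2025) aim at a stronger combination. Their model reference-based controller uses identical estimators with leakage, and has no Nussbaum gain, switching or probing. It is meant to give predefined performance and uniform convergence to a bounded region for unknown directions. Remark 2.2 shows that this particular law fails for a negative gain. The question it raises remains: for which prior knowledge of the gains can *any* time-invariant controller achieve that goal?

Degree theory gives necessary conditions for stabilizing a known plant (Brockett, 1983; Coron, 1990; Krasnosel'skiĭ & Zabreĭko, 1984), and some involve the Euler characteristic (Kvalheim & Koditschek, 2022). Closest to the necessity argument below are Kvalheim (2025), who observes that the classical homotopy works for families of stable vector fields, and Dold (1974), who defines the fixed point index of a family in stable cohomotopy. These works do not construct controllers for uncertain plants.

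The contributions are as follows.

1. A divisibility condition is proved necessary for locally Lipschitz time-invariant controllers of every finite order (Theorem 2.1).
2. Under Assumption 2.2, which is automatic for scalar SSs, the same condition is proved sufficient for semi-global predefined performance of uncertain nonlinear SF systems (Theorems 4.1 and 4.2). The estimators are excited by the motion of the closed loop itself, and no virtual control is differentiated.
3. The condition is evaluated for several uncertainty sets. Besides the sign of a determinant, it involves the orders 2, 24 and 240 of the Hopf maps.

Section 2 defines the index and states necessity. Section 3 designs the controller, and Section 4 analyzes the closed loop. Section 5 gives consequences, and Section 6 concludes. The longer proofs are in the appendices.

## 2. An index for unknown control directions

### 2.1. Model problem

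Let $x_i\in\mathbb R^m$, $\boldsymbol x_i=(x_1,\dots,x_i)$, $x=\boldsymbol x_n$ and $x_{n+1}=u$. Consider

$$\dot x_i=g_i(\boldsymbol x_i,t)\,x_{i+1}+d_i(\boldsymbol x_i,t),\qquad i=1,\dots,n. \tag{1}$$

The unknown term $d_i$ collects modeling terms, uncertainties and disturbances. The reference is $r$, and $e=x_1-r$. Matrices carry the Frobenius norm.

**Assumption 2.1.** A nonempty compact triangulable set $\mathcal G\subset GL(m,\mathbb R)^n$ and a nondecreasing function $\ell\ge0$ are known, and:

- $g=(g_1,\dots,g_n)$ takes values in $\mathcal G$;
- $d_i$ is continuous in $\boldsymbol x_i$ and measurable in $t$;
- on $\{|\boldsymbol x_i|\le s\}$, the gain $g_i$ is $\ell(s)$-Lipschitz in $(\boldsymbol x_i,t)$, and $|d_i|\le\ell(s)$;
- $r$ is Lipschitz, with $|r|,|\dot r|\le\ell(0)$.

Every compact semialgebraic set is triangulable. The next assumption is used only for sufficiency.

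**Assumption 2.2.** At least one of the following holds:

- (a) $m=1$;
- (b) $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_n$, with triangulable factors;
- (c) the class is restricted to gains that depend only on $(x_1,t)$.

Let $M$ be a smooth closed connected manifold, embedded in a Euclidean space, with Euler characteristic $\chi(M)$. A *controller on $M\times\mathbb R^N$* is a locally Lipschitz system

$$u=U(x,\zeta,w,r),\qquad(\dot\zeta,\dot w)=E(x,\zeta,w,r),\qquad \zeta\in\mathbb R^N,\ w\in M. \tag{2}$$

It is *Euclidean* if $M$ is a point. Periodic feedback is included by taking $M=S^1$. The *nominal plants* are those with $g\equiv G\in\mathcal G$, $d_i=0$ and $r=0$.

**Definition 2.1.** A compact convex set $B\subset\mathbb R^{nm+N}$ with nonempty interior is a *return region* of (2) if there is $T>0$ with the following property. For every nominal plant, all solutions starting in $B\times M$ exist for $t\ge0$ and lie in $(\operatorname{int}B)\times M$ for $t\ge T$.

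**Remark 2.1.** Global ultimate boundedness, uniform over $\mathcal G$ and over compact sets of initial states, gives a return region. So does its semi-global version, if the ultimate ball is smaller than the initial ball. Solutions may leave $B\times M$ before time $T$. The controller need only be defined on an open set containing these solutions, so barrier functions with constant bounds are allowed.

### 2.2. The direction index

Consider continuous families of maps $S^k\to S^k$ parametrized by $\mathcal G$. Identify two families if they become homotopic after sufficiently many suspensions. The classes form a commutative ring, the stable cohomotopy ring $\pi^0_s(\mathcal G)$. Its product is given by composition, or equivalently by the join. A constant family of degree $c$ represents $c\cdot1$, and these classes are called *constant*.

A continuous map $A:\mathcal G\to GL(k,\mathbb R)$ defines a family $v\mapsto A(G)v/|A(G)v|$. Its class $j(A)$ is a unit, and

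$$j(AA')=j(A\oplus A')=j(A)\,j(A').$$

Let $H(G)=G_1G_2\cdots G_n$ be the high-frequency gain.

**Definition 2.2.** The integers $c$ for which $c\,j(H)$ is constant form a subgroup $\nu\mathbb Z$, with $\nu\ge0$. The number $\nu=\nu(\mathcal G)$ is the *direction index*.

By convention, $0$ divides only $0$. If $c\,j(A)$ is constant, then restriction to one point shows that it equals $\pm c$. Hence $c\,j(A^{-1})$ is also constant.

### 2.3. A necessary condition

**Theorem 2.1.** *If a controller (2) on $M\times\mathbb R^N$ has a return region, then $\nu(\mathcal G)$ divides $\chi(M)$.*

**Proof.** See Appendix A.

**Remark 2.2.** The radius in Theorem 4.1 of Shahna et al. (2025) contains the closed-loop signal $(g_n-1)u$, so it is not an a priori constant. For $\dot x=gu$ with zero reference and no saturation, their law has the invariant set $\hat x=0$. On that set, in their notation,

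$$\dot x=-g\,(\lambda/2+\xi\tilde\Psi)\,x .$$

If $g<0$, $x(0)\ne0$ and $\tilde\Psi(0)\ge0$, the solution diverges. By Theorem 2.1 and Section 5, no Euclidean redesign of the form (2) has a return region for both signs.

## 3. Designing a self-excited controller

The design keeps the closed loop moving whenever the error is not small, whatever the current gain estimates are. This motion drives a small probing term, which corrects the estimates. The divisibility condition is what makes uninterrupted motion possible.

### 3.1. Steering maps

Let $z\in\mathbb R^q$ be an auxiliary state and put $p=(e,z)$. Let $\theta=(\theta_1,\dots,\theta_n)\in(\mathbb R^{m\times m})^n$ denote the estimates. Consider a continuous map

$$\Phi(p,w,\theta)=(\Phi^u,\Phi^z,\Phi^w)\in\mathbb R^m\times\mathbb R^q\times T_wM,\qquad p\ne0 .$$

An $m\times m$ matrix acts on such a triple through its first component. For $G\in\mathcal G$, put

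$$\Psi_i(p,w,\theta_1,\dots,\theta_i;G)=G_{i+1}\cdots G_n\,\Phi(p,w,\theta_1,\dots,\theta_i,G_{i+1},\dots,G_n). \tag{3}$$

Call $\Phi$ a *steering map* if it has three properties.

- **(P1)** $\Phi$ never vanishes. It depends on $p$ only through $p/|p|$, and on each $\theta_i$ only through its projection onto a fixed ball centered at zero.
- **(P2)** $\Phi(p,w,G)=-(H(G)^{-1}e,\ z,\ 0)/|p|$ for all $G\in\mathcal G$.
- **(P3)** $\Psi_i(\,\cdot\,;g(x,t))=\Psi_i(\,\cdot\,;g(x_1,0,\dots,0,t))$ for all $i,x,t$ and every plant in the class.

By compactness, (P1) bounds $|\Phi|$ and $|\Psi_i|$ above and away from zero.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, if $\nu(\mathcal G)$ divides $\chi(M)$, then a steering map exists for some $q\ge0$.*

**Proof.** See Appendix B.

Two cases are explicit, with $q=0$. Let $\mathcal G_i$ be the $i$th projection of $\mathcal G$. Fix a smooth compactly supported matrix function $\theta_i\mapsto\theta_i^\sharp$ that equals $\theta_i^{-1}$ near $\mathcal G_i$. For $M=S^1$ and any $\mathcal G$, take

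$$\Phi^u=-\theta_n^\sharp\cdots\theta_1^\sharp\frac e{|e|},\qquad \Phi^w=\sum_{i=1}^n\min\{1,\operatorname{dist}(\theta_i,\mathcal G_i)\}. \tag{4}$$

Here $\Psi_i$ does not depend on $G$. For $m=1$, with $H$ of fixed sign $\varsigma$ and $g_-\le|G_i|\le g_+$, where $g_->0$, take

$$\Phi^u=-\varsigma\,\frac e{|e|}\prod_{i=1}^n\frac1{\min\{\max\{|\theta_i|,g_-\},g_+\}},\qquad\Phi^w=0. \tag{5}$$

Here $\Psi_i$ depends on $G$ only through its signs, which are constant for each plant by continuity. Both maps satisfy (P1)–(P3).

### 3.2. Estimators and control law

The design parameters are speeds $a_i,\omega_i\ge2$ and amplitudes $\varepsilon_i\in(0,1)$. Put

$$b_i=a_1\cdots a_i,\qquad y_1=e,\qquad y_{i+1}=x_{i+1}/b_i .$$

Each SS has a filtered gradient estimator with leakage outside a ball, a standard structure (Ioannou & Sun, 1996):

$$\begin{aligned}
\dot{\hat y}_i&=\omega_i(y_i-\hat y_i),\qquad \dot\xi_i=\omega_i(y_{i+1}-\xi_i),\qquad \eta_i=\omega_i(y_i-\hat y_i)/a_i,\\
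\dot\theta_i&=\omega_i\big[(\eta_i-\theta_i\xi_i)\xi_i^\top-\sigma(\theta_i)\theta_i\big].
\end{aligned} \tag{6}$$

Let $\bar G$ be the maximum of $|G_i|$ over all $i$ and $G\in\mathcal G$. The smooth function $\sigma$ takes values in $[0,1]$, vanishes for $|\theta_i|\le\bar G$, and equals $1$ for $|\theta_i|\ge\bar G+1$.

For $\varphi\in\mathbb R^K$, define

$$Q(\varphi)=\sum_{l=1}^K4^{-l}\cos\varphi^{(l)},\qquad\psi(\varphi)=\big(Q(\varphi),Q(\varphi)^2,\dots,Q(\varphi)^m\big).$$

The probing phases are functions of the state:

$$\varphi_i=\omega_i\Big(\frac p{a_1},\frac w{a_1},\frac{y_2}{a_2},\dots,\frac{y_i}{a_i}\Big). \tag{7}$$

Let $\mu\in(0,1]$ be the required accuracy. Let $\rho(p)\in[0,1]$ be smooth, equal to $0$ for $|p|\le\mu/4$ and to $1$ for $|p|\ge\mu/2$. Let $\tilde\Phi$ be a smooth uniform approximation of $\Phi$, with $\tilde\Phi^w$ tangent to $M$. The control law is

$$\begin{aligned}
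k_1&=-\varepsilon_1\psi(\varphi_1),\qquad k_i=\theta_i^\sharp(y_i+k_{i-1})-\varepsilon_i\psi(\varphi_i)\quad(2\le i\le n),\\
u&=b_n(\rho\tilde\Phi^u-k_n),\qquad\dot z=a_1\rho\tilde\Phi^z,\qquad\dot w=a_1\rho\tilde\Phi^w .
\end{aligned} \tag{8}$$

This is a smooth controller of the form (2), with $\zeta=(z,(\hat y_i,\xi_i,\theta_i)_{i\le n})$ and $N=q+n(2m+m^2)$.

### 3.3. Convergence of the estimators

The next result describes one estimator on its own time scale. A prime denotes differentiation in that time.

**Theorem 3.2.** *Given $K$ and $0<c<C$, there is $\kappa>0$ with the following property. Let $\varepsilon>0$. Let $\mathcal F$ be a set of continuous maps*

$$(\alpha,\beta):\{\theta\in\mathbb R^{m\times m}:|\theta|\le C\}\to\mathbb R^m\times\mathbb R^K,\qquad c\le|\beta|\le C,$$

*which is compact in the uniform norm. Then there are $L,\lambda>0$ such that $|\theta(L)-G|\le\varepsilon$ whenever the following hold: $|G|\le\bar G$, $(\alpha,\beta)\in\mathcal F$, $y$ is measurable, $\varphi,\eta,\xi,\theta$ are absolutely continuous on $[0,L]$, $|\eta|,|\xi|,|\theta|\le C$, and almost everywhere*

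$$\begin{gathered}
\xi'=y-\xi,\qquad\theta'=(\eta-\theta\xi)\xi^\top-\sigma(\theta)\theta,\qquad|\eta'+\eta-Gy|\le\lambda,\\
|y-\alpha(\theta)-\varepsilon\psi(\varphi)|\le\lambda,\qquad|\varphi'-\beta(\theta)|\le\kappa .
\end{gathered} \tag{9}$$

**Proof.** See Appendix C.

## 4. Stability of the closed loop

**Theorem 4.1.** *Let Assumption 2.1 hold, let $\Phi$ be a steering map, and let $R,T>0$ and $\mu\in(0,1]$. The parameters of (6)–(8) can be chosen from these data so that the controller has a return region and the following holds. For every plant and reference in the class, every solution with $|x(t_0)|,|\zeta(t_0)|\le R$ and $w(t_0)\in M$ exists for all $t\ge t_0$ and satisfies*

$$|e(t)|\le|(e(t_0),z(t_0))|+\mu\quad(t\ge t_0),\qquad|e(t)|\le\mu\quad(t\ge t_0+T). \tag{10}$$

*Moreover, $x$, $\zeta$ and $u$ are bounded by one constant for all these solutions.*

**Proof.** See Appendix D.

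The estimate (10) gives predefined performance. Consider the bound

$$o(t)=(o^{shoot}-o^{bound})\exp\big(-o^*(t-t_0)\big)+o^{bound},$$

with $o^{shoot}>o^{bound}>0$ and $o^*>0$, and fix $0\le e_0<o^{shoot}$. Choose $\mu<\min\{1,\,o^{bound},\,o^{shoot}-e_0\}$, and then $T$ with $o(t_0+T)>e_0+\mu$. Every solution in Theorem 4.1 with $|(e(t_0),z(t_0))|\le e_0$ then satisfies $|e(t)|<o(t)$ for all $t\ge t_0$. An actuator limit above the common bound on $u$ is never reached.

The main result follows.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, the following are equivalent for every closed connected manifold $M$.*

1. *$\nu(\mathcal G)$ divides $\chi(M)$.*
2. *For some $N$, a locally Lipschitz controller on $M\times\mathbb R^N$ has a return region.*
3. *For some $N$ and all $R,T>0$ and $\mu\in(0,1]$, a smooth controller on $M\times\mathbb R^N$ has all the properties in Theorem 4.1.*

**Proof.** Theorems 3.1 and 4.1 give $1\Rightarrow3$. The implication $3\Rightarrow2$ is immediate, and $2\Rightarrow1$ is Theorem 2.1. ∎

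## 5. Consequences for common uncertainty sets

**Table 1.** Values of the direction index. In the last three rows, the unknown gain acts by left multiplication.

| Prior knowledge | $\nu(\mathcal G)$ |
|---|---|
| $\det H$ takes both signs on $\mathcal G$ | $0$ |
| $H$ is homotopic in $GL(m,\mathbb R)$ to a constant | $1$ |
| All SSs share one unknown unit complex number ($m=2$) | $2/\gcd(2,n)$ |
| All SSs share one unknown unit quaternion ($m=4$) | $24/\gcd(24,n)$ |
| All SSs share one unknown unit octonion ($m=8$) | $240/\gcd(240,n)$ |

In the first row, $c\,j(H)$ has degree $c$ at some points and $-c$ at others, so it is constant only for $c=0$.

The second row is immediate. It includes $m=1$ with $H$ of known sign. It also includes known signs of the leading principal minors of $H$, since the LDU factorization shows that such matrices form a contractible set.

In the last three rows, $\mathcal G\cong S^k$ with $k=1,3,7$. The ring $\pi_s^0(S^k)$ is $\mathbb Z\oplus\pi_k^s$, and products vanish on the second summand. Left multiplication has class $1+h$, where $h$ is the stable Hopf map up to sign. Its order is $2$, $24$ or $240$, respectively (Adams, 1966). Hence $j(H)=(1+h)^n=1+nh$, which gives the stated values.

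**Corollary 5.1.** *Let Assumption 2.1 hold.*

1. *For $m=1$, a Euclidean controller with a return region exists if and only if $G_1\cdots G_n$ has one sign on $\mathcal G$. In that case, $3n$ states suffice for Theorem 4.1, even if no individual sign is known.*
2. *For every $m$ and $\mathcal G$, the conclusions of Theorem 4.1 are achieved on $S^1\times\mathbb R^{n(2m+m^2)}$.*

**Proof.** Use Theorem 2.1 and Table 1 for necessity. Use Theorem 4.1 with (5) and (4) for sufficiency. ∎

The matrix case has no such sign test. Consider the planar integrator $\dot x=Gu$ with an unknown rotation $G$. Although $\det G=1$, no Euclidean controller of any order has a return region. A controller on $S^2\times\mathbb R^N$ does exist, and one on $\mathbb{RP}^2\times\mathbb R^N$ does not.

Adding SSs can remove the obstruction. Under Assumption 2.2(c), a Euclidean controller exists for a shared planar rotation exactly when $n$ is even. For a shared unit quaternion, it exists exactly when $24$ divides $n$.

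## 6. Conclusion

Under Assumptions 2.1 and 2.2, one divisibility condition decides whether a time-invariant controller can combine a return region with semi-global predefined performance. For scalar SSs, the requirement is one known sign or one additional angle.

The construction establishes existence. It uses noise-free full-state measurements and widely separated gains, and it does not meet an arbitrary preassigned input limit. A global version is not proved. For general $M$, sufficiency also remains open for correlated matrix gains that depend on the higher states, although Corollary 5.1 covers these gains when $M=S^1$.

## Appendix A. Proof of Theorem 2.1

**Step 1: Extension to a tube.** Let $M_\delta$ be a closed tubular neighborhood of $M$. Write its points as $w+v$, with $v$ normal at $w$ and $|v|\le\delta$. Let $\Pi(w)$ be the orthogonal projector onto the normal space. Add the equation

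$$\dot v=(d\Pi(w)[\dot w])\,v-v .$$

Differentiating $\Pi^2=\Pi$ shows that $v$ stays normal and that $|v(t)|=\exp(-t)|v(0)|$.

Put $W=B\times M_\delta\subset\mathbb R^d$. The extended nominal closed loop has the vector field

$$F_G=(G_1\oplus\dots\oplus G_n\oplus I)\,F, \tag{A.1}$$

where $F=(x_2,\dots,x_n,U,\dots)$ does not depend on $G$. Its flow satisfies $\phi^G_t(W)\subset\operatorname{int}W$ for $t\ge T$. In particular, $\partial W$ contains no equilibrium or periodic point.

**Step 2: Homotopy to a constant family.** Fix $b^0\in\operatorname{int}B$ and put $\pi(b,w+v)=(b^0,w)$. Perform three homotopies, each jointly continuous in $G$.

- Pass from $F_G$ to $\phi_T^G-\mathrm{id}$ through $(\phi_t^G-\mathrm{id})/t$, $0<t\le T$, and a positive rescaling. Step 1 excludes zeros on $\partial W$.
- Move $\phi^G_T$ linearly to $\pi\circ\phi^G_T$. These maps take values in $\operatorname{int}W$, so they have no fixed point on $\partial W$.
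- Move $\pi\circ\phi^G_t$ from $t=T$ to $t=0$. These maps also take values in $\operatorname{int}W$.

Thus the family $F_G$ is homotopic to the constant family $\pi-\mathrm{id}$, without zeros on $\partial W$. The map $\pi:W\to W$ is homotopic to the identity, and $W$ is homotopy equivalent to $M$. By the Lefschetz–Hopf theorem, $\mathrm{id}-\pi$ has degree $\chi(M)$ on $W$.

**Step 3: Passage to the ring.** A map $f:W\to\mathbb R^d$ without zeros on $\partial W$ defines a self-map of $S^d=\mathbb R^d\cup\{\infty\}$. It equals $f/\operatorname{dist}(\cdot,\partial W)$ on $\operatorname{int}W$ and $\infty$ elsewhere. This construction preserves degrees and homotopies, and it commutes with invertible linear maps of the target. Therefore (A.1) and Step 2 give

$$(\deg F)\,j(H)=(-1)^d\chi(M)\quad\text{in }\pi^0_s(\mathcal G).$$

Restriction to one point gives $\deg F=\pm\chi(M)$. Hence $\chi(M)j(H)$ is constant. ∎

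## Appendix B. Proof of Theorem 3.1

Let $\mathbb D$ be the closed unit ball of $\mathbb R^{m+q}$, and let $S=\partial\mathbb D$. Let $\mathcal S$ be the space of nowhere-zero continuous sections of $\mathbb R^{m+q}\oplus TM$ over $S\times M$. Put $s_0(p,w)=(-p,0)$.

Two classical results are used.

- A closed connected manifold of positive dimension has a vector field with no zero if $\chi(M)=0$. Otherwise it has one with exactly one zero, of index $\chi(M)$ (Hopf, 1927).
- A continuous map from a closed subset of a metric space into an open subset of a Banach space extends to the whole space if it is homotopic to a constant. This follows from Borsuk's homotopy extension theorem (Hu, 1965), and it applies to the target $\mathcal S$.

**Lemma B.1.** *Let $P$ be a compact polyhedron, and let $A:P\to GL(m,\mathbb R)$ be continuous with $\chi(M)j(A)$ constant. For all large $q$, the map $G\mapsto A(G)^{-1}s_0$ is homotopic in $\mathcal S$ to a constant.*

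**Proof.** The family is $(\Lambda_Gp,0)$, where $\Lambda_G=-(A(G)^{-1}\oplus I_q)$, and $\chi(M)j(\Lambda)$ is constant. If $M$ is a point, the claim is the definition of a constant class. If $\chi(M)=0$, use the linear homotopy to $(0,Y)$, where $Y$ is a vector field without zeros.

Otherwise, let $Y$ have a single zero $w_0$, in the interior of a coordinate disc $D$ of dimension $l=\dim M$. Choose a continuous $\gamma:M\to[0,1]$ supported in $\operatorname{int}D$, with $\gamma(w_0)=1$. The family is linearly homotopic in $\mathcal S$ to

$$f_G(p,w)=(\gamma(w)\Lambda_Gp,\ Y(w)).$$

The same formula has no zeros on the sphere $\Sigma=\partial(\mathbb D\times D)$. There it is linearly homotopic to $(\Lambda_Gp,Y(w))$, which represents the join of $\Lambda$ and $Y|_{\partial D}$. Its class is $\chi(M)j(\Lambda)$. Hence, for large $q$, the family $f_G|_\Sigma$ is homotopic to a constant family. The constant can be taken to be $f_{G^0}|_\Sigma$, for any $G^0\in P$.

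All $f_G$ equal $(0,Y)$ on $\mathbb D\times\partial D$, so they lie in one fiber of the restriction fibration

$$\operatorname{Map}(\Sigma,\mathbb R^{m+q+l}\setminus0)\to\operatorname{Map}(\mathbb D\times\partial D,\mathbb R^{m+q+l}\setminus0).$$

The base is homotopy equivalent to $\operatorname{Map}(S^{l-1},S^{m+q+l-1})$, which is $(m+q-1)$-connected. If $m+q-1\ge\dim P+1$, the homotopy can therefore be deformed into that fiber, with its ends fixed. Restrict it to $S\times D$ and extend it by $(0,Y)$ over the rest of $S\times M$. ∎

It remains to treat the three cases of Assumption 2.2.

**Case (c).** Apply Lemma B.1 with $A=H$, and extend $G\mapsto H(G)^{-1}s_0$ to a map $\Phi:(\mathbb R^{m\times m})^n\to\mathcal S$. This gives (P2), and (P3) is automatic.

**Case (b).** Fix $G^0\in\mathcal G$. Restricting $\chi(M)j(H)$ to the slices through $G^0$ shows that $\chi(M)j(G_i)$ is constant on $\mathcal G_i$. Take $q$ large enough for all $i$, and put $\Phi_0=s_0$.

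Suppose that $\Phi_{i-1}:(\mathbb R^{m\times m})^{i-1}\to\mathcal S$ is defined and equals $(G_1\cdots G_{i-1})^{-1}s_0$ on $\mathcal G_1\times\dots\times\mathcal G_{i-1}$. On $(\mathbb R^{m\times m})^{i-1}\times\mathcal G_i$, prescribe

$$\Phi_i(\theta_1,\dots,\theta_{i-1},G_i)=G_i^{-1}\Phi_{i-1}(\theta_1,\dots,\theta_{i-1}).$$

Contracting the first factor deforms this map to $G_i\mapsto(G^0_1\cdots G^0_{i-1}G_i)^{-1}s_0$. By Lemma B.1 it is homotopic to a constant, so it extends to $(\mathbb R^{m\times m})^i$.

The map $\Phi=\Phi_n$ satisfies (P2). Also $\Psi_i=\Phi_i$ does not depend on $G$, which gives (P3).

**Case (a).** If $H$ has one sign, use (5). Otherwise $\nu=0$, so $\chi(M)=0$. Enlarge $\mathcal G$ to $([-g_+,-g_-]\cup[g_-,g_+])^n$ and apply case (b).

Finally, extend $\Phi$ to be constant along rays in $p$, and precompose each $\theta_i$ with the projection onto a ball containing $\mathcal G_i$. This gives (P1) and preserves (P2) and (P3). ∎

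## Appendix C. Proof of Theorem 3.2

**Step 1: Motion gives excitation.** Let $\beta\ne0$ be a constant vector, and let $l$ be its first nonzero coordinate. Along the line $\varphi_0+\tau\beta$, the terms of $Q$ before the $l$th are constant. The $l$th takes both values $\pm4^{-l}$, and the later terms total at most $4^{-l}/3$ in absolute value. So $Q$ is nonconstant on this line.

For a unit vector $v$, the function $v^\top\psi$ is a nonconstant polynomial in $Q$. It is therefore nonconstant on the line. By analyticity, it is nonconstant for $\tau\in[0,1]$.

It follows that some $\kappa>0$ has the following property:

> (E) If $c\le|\beta|\le C$ and $|\varphi'-\beta|\le\kappa$ on $[0,1]$, then $v^\top\psi(\varphi)$ is nonconstant for every unit vector $v$.

Otherwise, take counterexamples with $\kappa\to0$. A subsequence of $v$, $\beta$ and $\varphi(0)$ modulo $2\pi$ converges. The limit is a straight segment on which $v^\top\psi$ is constant, a contradiction.

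**Step 2: A limiting solution.** Suppose that no $L,\lambda$ exist. Take counterexamples with $L\to\infty$ and $\lambda\to0$, and shift their final times to $0$. By compactness of $\mathcal F$ and the Arzelà–Ascoli theorem, with $\varphi$ taken modulo $2\pi$, a subsequence converges locally uniformly. The limit solves (9) with $\lambda=0$ on $(-\infty,0]$, and $|\theta(0)-G|\ge\varepsilon$.

Put $\tilde\theta=\theta-G$, $s=\eta-G\xi$ and $V=|\tilde\theta|^2+|s|^2$. Then $s'=-s$, and

$$V'\le-|\tilde\theta\xi|^2-|s|^2-2\sigma(\theta)\langle\tilde\theta,\theta\rangle. \tag{C.1}$$

If $\sigma(\theta)>0$, then $|\theta|>|G|$, so $\langle\tilde\theta,\theta\rangle>0$. Thus $V$ is bounded and nonincreasing, and $V(-\infty)\ge\varepsilon^2$. A limit of backward translates is a solution on $\mathbb R$ along which $V$ is constant and positive.

**Step 3: Contradiction.** On that solution, (C.1) gives $s=0$, $\tilde\theta\xi=0$ and $\sigma(\theta)=0$. Hence $\theta$ is constant and $\tilde\theta\ne0$. Moreover,

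$$0=\tilde\theta(\xi'+\xi)=\tilde\theta\big(\alpha(\theta)+\varepsilon\psi(\varphi)\big).$$

A nonzero row of $\tilde\theta$ now contradicts (E), because $\alpha(\theta)$ and $\beta(\theta)$ are constant. ∎

## Appendix D. Proof of Theorem 4.1

Along a solution, write $g_i=g_i(\boldsymbol x_i(t),t)$ and $\bar g=g(x_1(t),0,\dots,0,t)$. The plant becomes

$$\dot y_i=a_i(g_iy_{i+1}+\Delta_i),\qquad\Delta_1=\frac{d_1-\dot r}{b_1},\qquad\Delta_i=\frac{d_i}{b_i}\quad(i\ge2). \tag{D.1}$$

Tolerances $1=\delta_0>\varepsilon_1\ge\delta_1>\dots>\varepsilon_n\ge\delta_n>0$ will be chosen first. The speeds $a_1,\omega_1,\dots,a_n,\omega_n$ will be chosen afterwards, in that order. The constants $c$, $C$ and $C_0$ depend on none of these parameters.

**Step 1: Virtual controls and a box.** For the analysis only, define

$$v_i=\rho\,\Psi_i^u(p,w,\theta_1,\dots,\theta_i;g)-k_i .$$

By (P3), $g$ may be replaced here by $\bar g$. If $\theta_i=g_i$, then (3), (8) and (P2) give

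$$g_iv_i=\varepsilon_ig_i\psi(\varphi_i)+\begin{cases}-\rho\,e/|p|,&i=1,\\ v_{i-1}-y_i,&i\ge2.\end{cases} \tag{D.2}$$

Put $R_1=2R+\ell(0)+3$. Since $|v_i|\le C(1+|y_2|+\dots+|y_i|)$, numbers $R_2,\dots,R_{n+1}\ge R+5$ can be chosen successively so that

$$|v_i|\le R_{i+1}-5\quad\text{whenever }|y_j|\le R_j\text{ for }2\le j\le i. \tag{D.3}$$

With $\hat R\ge R$ fixed in Step 2, consider the initial states satisfying

$$|p|\le R_1-1,\qquad|y_i|\le R_i-1\ \ (2\le i\le n),\qquad|\hat y_i|,|\xi_i|,|\theta_i|\le\hat R\ \ (1\le i\le n). \tag{D.4}$$

They include those in the theorem. Let $I=[t_0,t_*)$ be the maximal interval on which the solution exists and stays in the box $|p|<R_1$, $|y_i|<R_i$ $(2\le i\le n)$.

The parameters will ensure $|\tilde\Phi-\Phi|\le\delta_n$, and $|\Delta_i|\le\delta_n$ in the box. On $I$, it follows that

$$|y_{n+1}-v_n|\le\delta_n,\qquad|y_{n+1}|<R_{n+1},\qquad|\dot p|,|\dot w|\le Ca_1,\qquad|\dot y_i|\le Ca_i. \tag{D.5}$$

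**Step 2: Estimator bounds and slow variables.** Equations (6) and (D.1) give

$$\dot\eta_i=\omega_i(g_iy_{i+1}+\Delta_i-\eta_i),\qquad\frac d{dt}|\theta_i|\le\omega_i\big(|\eta_i||\xi_i|-\sigma(\theta_i)|\theta_i|\big).$$

The filters $\hat y_i,\xi_i,\eta_i$ have bounded inputs and initial values of size $O(\omega_i)$. They enter fixed balls within time $O(\log\omega_i/\omega_i)$. During that time, $|\theta_i|$ stays below a polynomial in $\omega_i$. It then decays at rate $\omega_i$ to a fixed ball.

Hence there is $C_0$, independent of $\hat R$, such that

$$|\hat y_i|,|\xi_i|,|\eta_i|,|\theta_i|\le C_0\qquad\text{for }t\in I,\ t\ge t_0+C\log\omega_i/\omega_i. \tag{D.6}$$

Fix $\hat R=R+C_0+1$. Collect the variables that are slow for the $i$th estimator:

$$X_i=(p,w,\bar g,\ y_2,\dots,y_i,\ g_1,\dots,g_i,\ \theta_1,\dots,\theta_{i-1},\ \varphi_1,\dots,\varphi_{i-1}).$$

The triangular structure and Assumption 2.1 give two rate bounds on $I$.

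- $X_i$ has a Lipschitz constant in $t$ that involves only the speeds $a_1,\omega_1,\dots,\omega_{i-1},a_i$.
- $(X_i,\theta_i,\varphi_i)$ has one that involves only these speeds and $\omega_i$.

By (P1) and (P3), $v_i$ is a uniformly continuous function of $(X_i,\theta_i,\varphi_i)$ in the box.

**Step 3: Nonzero phase velocity.** Call level $i$ *active* if $|p|\ge\mu/2$, or if $|y_j|\ge1$ for some $2\le j\le i$. If level $i$ is active, so is every higher level.

For fixed $X_i$, define two functions of $\theta_i$. The first is $\alpha_i=v_i-\varepsilon_i\psi(\varphi_i)$, which does not depend on $\varphi_i$. The second is

$$\beta_i=\big(g_1y_2,\ \rho\Psi_i^z,\ \rho\Psi_i^w,\ g_2y_3,\dots,g_iy_{i+1}\big)\big|_{y_{i+1}=\alpha_i}.$$

There is $c>0$ such that, for small $\varepsilon_1$, one has $|\beta_i|\ge c$ whenever level $i$ is active. To see this, put $Y_i=|y_2|+\dots+|y_i|$ and fix a small $c_1\in(0,1)$.

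- If $Y_i\ge c_1$, use the components $g_{j-1}y_j$ with $2\le j\le i$.
- If $Y_i<c_1$, activity forces $\rho=1$. Since $|\alpha_i-\Psi_i^u|\le C(c_1+\varepsilon_1)$, the lower bound on $|\Psi_i|$ applies.

Let $\mathcal F_i$ consist of the pairs $(\alpha_i,\beta_i)$ obtained from all active values of $X_i$ in the closed box. Here the gains range over their compact sets, and the earlier estimates and phases range freely. This family is compact, by (P1), the compact support of $\theta_j^\sharp$ and the periodicity of $\psi$. It does not depend on any speed or on $\varepsilon_i,\dots,\varepsilon_n$. Take one $\kappa$ from Theorem 3.2 for all levels, with $C\ge C_0$ bounding every $|\beta_i|$.

**Step 4: Choice of parameters.** By (7) and (D.1),

$$\dot\varphi_i/\omega_i=\big(g_1y_2+\Delta_1,\ \rho\tilde\Phi^z,\ \rho\tilde\Phi^w,\ g_2y_3+\Delta_2,\dots,g_iy_{i+1}+\Delta_i\big).$$

Uniform continuity and (D.2) give a function $\varpi$, independent of the tolerances and speeds, with $\varpi(0+)=0$ and the following two properties. If $|y_{i+1}-v_i|\le\varepsilon_i$ and $|\theta_j-g_j|\le\varepsilon_i$ for all $j>i$, then

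$$|\dot\varphi_i/\omega_i-\beta_i(\theta_i)|\le\varpi(\varepsilon_i). \tag{D.7}$$

If also $|\theta_i-g_i|\le\varepsilon_i$, then

$$\Big|\frac{\dot p}{a_1}+\rho\frac p{|p|}\Big|\le\varpi(\varepsilon_1)\quad(i=1),\qquad\Big|\frac{\dot y_i}{a_i}+y_i-v_{i-1}\Big|\le\varpi(\varepsilon_i)\quad(i\ge2). \tag{D.8}$$

For $i=1,\dots,n$, choose $\varepsilon_i<\delta_{i-1}$ with $\varpi(\varepsilon_i)\le\min\{\kappa/2,\delta_{i-1}/3\}$, taking $\varepsilon_1$ small enough for Step 3. Obtain $L_i,\lambda_i$ from Theorem 3.2 for $\mathcal F_i$ and $\varepsilon_i$, and put $\delta_i=\min\{\varepsilon_i,\lambda_i/2\}$. After this, fix $\tilde\Phi$ within $\delta_n$ of $\Phi$.

Put $L_i'=\log(6R_i/\delta_{i-1})$, and define waiting times

$$h'_{n+1}=0,\qquad h_i=h'_{i+1}+\frac{L_i+C\log\omega_i}{\omega_i},\qquad h_i'=h_i+\frac{L_i'}{a_i}.$$

Choose the speeds successively so large that the following hold.

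- **(S1)** $a_i\ge2R_i/T$, and $|\Delta_i|\le\delta_n$ in the box. This is possible because the bound on $\boldsymbol x_i$ in the box involves only $a_1,\dots,a_{i-1}$.
- **(S2)** For $i\ge2$, $v_{i-1}$ varies by at most $\delta_{i-1}/3$ on any subinterval of $I$ of length $L_i'/a_i$. This is a condition on $a_i$, by Step 2.
- **(S3)** Freezing $X_i$ on any subinterval of $I$ of length $L_i/\omega_i$ changes each of $\alpha_i$, $\beta_i$ and $g_iy_{i+1}$ by at most $\min\{\lambda_i,\kappa\}/2$. This is a condition on $\omega_i$, by Step 2.
- **(S4)** $h_1\le T$ and $(C+1)a_ih_i\le\mu/2$, with $C$ from (D.5). This is possible because each term of $h_i$ is made small by a speed chosen after $a_i$.

**Step 5: Induction from the last SS to the first.** For intervals contained in $I$, consider two statements.

- $(\mathrm E_i)$ If level $i$ is active on $[t-h_i,t]$, then $|\theta_i(t)-g_i(t)|\le\varepsilon_i$.
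- $(\mathrm F_i)$, for $i\ge2$: if level $i$ is active on $[t-h_i',t]$, then $|y_i(t)-v_{i-1}(t)|\le\delta_{i-1}$.

The conclusion of $(\mathrm F_{n+1})$ always holds, by (D.5). Assume $(\mathrm F_{i+1})$ and all $(\mathrm E_j)$ with $j>i$.

To prove $(\mathrm E_i)$, consider the interval $[t-L_i/\omega_i,t]$. The induction hypotheses and (D.6) apply at each of its points, so (D.7) holds there. Freeze $X_i$ at time $t$ and rescale time by $\omega_i$. By (S3) and $\delta_n\le\delta_i\le\lambda_i/2$, the relations (9) hold with $G=g_i(t)$, $y=y_{i+1}$, $\varepsilon=\varepsilon_i$ and $\lambda=\lambda_i$. Theorem 3.2 gives $(\mathrm E_i)$.

Consequently, (D.8) holds at almost every $t$ for which level $i$ is active on $[t-h_i,t]$.

To prove $(\mathrm F_i)$, integrate (D.8) over $[t-L_i'/a_i,t]$. Variation of constants and (S2) give

$$|y_i(t)-v_{i-1}(t)|\le2R_i\exp(-L_i')+\tfrac13\delta_{i-1}+\tfrac13\delta_{i-1}=\delta_{i-1}.$$

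This completes the induction.

**Step 6: Confinement and return.** Let $f$ be absolutely continuous on compact subintervals of $I$, with $\dot f\le Ca$. Suppose that $\dot f(t)\le-a/2$ at almost every $t$ for which $f\ge f_*$ on $[t-h,t]\subset I$. Integrating from the last time at which $f\le f_*$, or from $t_0$ if there is none, gives

$$f(t)\le\max\{f(t_0)-\tfrac a2(t-t_0),\ f_*\}+(C+1)ah. \tag{D.9}$$

Apply this to $f=|p|$, with $f_*=\mu/2$, $a=a_1$ and $h=h_1$. Apply it also to $f=|y_i|$ for $i\ge2$, with $f_*=R_i-3$, $a=a_i$ and $h=h_i$. In each case, $f\ge f_*$ makes the corresponding level active. The required decrease then follows from Step 5, (D.8) and (D.3). By (S4),

$$\begin{aligned}
|p(t)|&\le\max\{|p(t_0)|-\tfrac{a_1}2(t-t_0),\ \tfrac\mu2\}+\tfrac\mu2,\\
|y_i(t)|&\le\max\{R_i-1-\tfrac{a_i}2(t-t_0),\ R_i-3\}+\tfrac12 .
\end{aligned}$$

The solution stays away from the boundary of the box, and the estimators are bounded by Step 2. Hence $t_*=\infty$. The first inequality and (S1) give (10). All states are uniformly bounded, and $|u|\le b_nR_{n+1}$.

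For $t\ge t_0+T$, these estimates and (D.6) make every inequality in (D.4) strict. When $r=0$, (D.4) defines a compact convex set with nonempty interior in the variables $(x,\zeta)$. It is therefore a return region. ∎
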